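# The Exact Trade-off Between Stationary and Adversarial Age-of-Information for Deterministic Single-Cell Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that minimizes the Age of Information (AoI) of its users may not know whether their channels are stationary or adversarial. The known guarantees for these two cases come from different policies. We determine exactly what one policy can guarantee in both. Consider $N\ge2$ users in a single cell, and deterministic policies that observe only acknowledgements. There is a policy that is $R$-competitive on all channel sequences, and within a factor $C$ of the optimal long-run average AoI on all i.i.d. erasure channels, if and only if
$$R\ge N^2\qquad\text{and}\qquad \frac1C+\frac{N-1}{R}\le1 .$$
The converse holds even if the policy knows the erasure probabilities. The matching policy does not know them, but it uses exhaustive search. In particular, the best competitive ratio costs a stationary factor of exactly $N^2/(N^2-N+1)$, which tends to $1$. We then show that mobility changes this conclusion. With $M\ge3$ cells and any fixed $\kappa<M/2$, there are stationary networks in which every deterministic $\kappa N^2$-competitive policy loses a factor bounded away from $1$ as $N\to\infty$.

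## I. Introduction and Related Work

The Age of Information measures the time since the freshest update held by a user was generated [1]. Schedulers that keep it small are designed under one of two assumptions. Either the channels follow a fixed probability law, or they are arbitrary. An operator can rarely tell in advance which assumption will hold, since a well-behaved link may later be blocked or jammed.

Banerjee, Bhattacharjee and Sinha [2] studied both assumptions for $N$ User Equipments (UEs). For stationary channels, building on [3], they proved that a Max-Weight policy (MMW) is $2$-optimal for identical UEs with i.i.d. uniform mobility. For adversarial channels at one Base Station (BS), they proved that the Max-Age policy (MA) is $2N^2$-competitive, and that every policy has competitive ratio at least $N/2+1/(2N)$. Later work treats the maximum age [4] and current channel state information [5]. The paper [6] extends the $2N^2$ bound to mobile UEs and shows that the quadratic order is tight for Max-Age itself.

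These results evaluate a policy in one environment at a time. We will see that MA can be nearly $N$ times worse than optimal on stationary channels, and that the competitive ratio of MMW has no bound depending on $N$ alone. This paper asks how far the two guarantees of [2] can be improved *by the same policy*.

Simultaneous stochastic and adversarial guarantees have been studied for bandits [7] and for budgeted allocation [8]. For AoI, the closest results concern a single link with transmission costs, where a policy balances trust in a prediction against its worst-case ratio [9], [10]. The conflict studied here has another source. The BS learns only about the channel it uses, so it has to spend transmissions to establish that an offline scheduler could not have done much better.

### Our contributions:

All results concern deterministic policies with acknowledgement feedback.

- In a single cell, every $R$-competitive policy has $R\ge N^2$ and a worst-case stationary factor of at least $R/(R-N+1)$ (Theorem 1). Thus exact stationary optimality is incompatible with any competitive ratio that depends only on $N$.
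- This bound is attained for every $N\ge2$ and $R\ge N^2$, without knowledge of the channel statistics (Theorem 2). At $R=N^2$, one policy is $N^2$-competitive and within a factor $\min\{4/3,\,1+1/N\}$ of the stationary optimum, for arbitrary heterogeneous UEs in a single cell.
- With $M\ge3$ cells and independently moving UEs, a worst-case stationary factor of $1+o(1)$ as $N\to\infty$ requires a competitive ratio of at least $(M/2-o(1))N^2$ (Theorem 3). The ratio $N^2$ by itself remains achievable for every $M$.

Section II presents the model and the single-cell results. Section III treats mobility, and Section IV lists open problems. The proofs are in the Appendix.

## II. AoI Minimization in Both Environments

*a) Channel model:* One BS serves $N\ge2$ UEs in slots $t=1,2,\ldots$. In each slot, every channel is Good or Bad, and the BS attempts to send a fresh packet to at most one UE. The attempt succeeds exactly when that UE's channel is Good. In the *adversarial* environment, the sequence $\sigma$ of channel states is arbitrary. In the *stationary* environment $p\in(0,1]^N$, channel $i$ is Good with probability $p_i$, independently across UEs and slots. We write $m_i=1/p_i$.

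*b) System states:* The ages start at $h_i(1)=1$. If UE $i$ receives a packet in slot $t$, then $h_i(t+1)=1$. Otherwise $h_i(t+1)=h_i(t)+1$. Let $H(t)=\sum_i h_i(t)$.

*c) Policy space:* A policy chooses each attempt from the outcomes of its earlier attempts. It does not see the other channel states or the horizon. Policies are deterministic unless we say otherwise.

*d) Performance metrics:* Let $\mathsf{OPT}(\sigma)$ be the least total age of any schedule chosen with full knowledge of a sequence $\sigma$ of length $T$. Following [2], define
$$\eta^\pi=\sup_{T,\sigma}\frac{\sum_{t\le T}H(t)}{\mathsf{OPT}(\sigma)},\qquad J^\pi(p)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,H(t).$$
We omit the normalization of $J^\pi$ by $N$, which does not affect ratios. Let $J^*(p)$ be the infimum of $J^\pi(p)$ over all causal policies, including randomized policies designed for $p$. A policy is *$R$-competitive* if $\eta^\pi\le R$. It is *$C$-optimal* if $J^\pi(p)\le CJ^*(p)$ for all $p$. Throughout, $R$ and $C$ are finite and positive.

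Attempting UE $i$ independently in each slot with probability proportional to $\sqrt{m_i}$ gives the standard bound
$$J^*(p)\le\Big(\sum_i\sqrt{m_i}\Big)^2. \tag{1}$$

### A. Converse and Achievability

One observable quantity links the two environments. Let $d_i(t)-1$ be the number of consecutive slots, ending with slot $t-1$, in which UE $i$ was attempted and the attempt failed. Define the *streak*
$$u(t)=\max_i d_i(t).$$
Given a run of a policy, its *twin* is the sequence $\tilde\sigma$ in which a channel is Bad exactly when the policy attempted it and failed. The policy behaves identically on the original sequence and on the twin.

> **Proposition 1.** Consider any run of length $T$ on a sequence $\sigma$ in a single cell. Then
> $$\mathsf{OPT}(\sigma)\ge\sum_{t\le T}u(t),\qquad \mathsf{OPT}(\tilde\sigma)\le\sum_{t\le T}\big(u(t)+N^2\big).$$

The proof is in Appendix A. It follows that an $R$-competitive policy satisfies
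$$\sum_{t\le T}H(t)\le R\sum_{t\le T}\big(u(t)+N^2\big) \tag{2}$$
on every channel sequence, including those drawn from a stationary law. This gives the converse.

> **Theorem 1 (Converse).** Let $\pi$ be a deterministic $R$-competitive policy in a single cell. Then $R\ge N^2$. Moreover, for every $m\ge1$ and $p=(1/m,1,\ldots,1)$,
> $$\frac{J^\pi(p)}{J^*(p)}\ \ge\ \frac{R}{R-N+1}\cdot\frac{m-N^3}{(\sqrt m+N-1)^2}. \tag{3}$$
> In particular, if $\pi$ is $C$-optimal, then $C\ge R/(R-N+1)$.

The proof is in Appendix B.

*Discussion:* In this example, a good stationary policy frequently interrupts its attempts to the weak UE in order to refresh the others. In the twin, the weak channel is Good during every interruption, so the offline cost is small. A competitive policy must therefore interrupt rarely, and the other $N-1$ UEs wait.

Inequality (3) applies even if $\pi$ is designed for the given $m$. For fixed $N$, it shows that a policy that is exactly optimal for this $p$ has $\eta^\pi\ge(\frac12-o(1))\sqrt m$. Since (2) holds on every sample path, the theorem also covers randomized policies whose coins are known to the adversary.

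The same example separates the two policies of [2].

- MA serves the UEs cyclically, each until success. Its mean streak is $(m^2+N-1)/(m+N-1)$, and $H(t)\ge Nu(t)$. By (1), its stationary factor is at least $N-o(1)$ as $m\to\infty$.
- MMW attempts a UE maximizing $p_ih_i^2$. Let channel $1$ be always Bad and the others always Good. Then $H(t)\ge t$. Also $u(t)\le1+t/\sqrt m$, since $h_2\ge u$. By (2), its competitive ratio is at least $\sqrt m$.

*Achievability:* In the converse, each unit of mean streak costs $N-1$ units of AoI. To match it, we must be able to obtain streaks at this price for *every* $p$, and in sufficient quantity. The difficulty is that $J^*(p)$ has no known closed form, and an exact result leaves no room to lose a constant factor.

A *persistent cyclic policy* repeats a finite word over $\{1,\ldots,N\}$ that contains every UE. For each letter, it attempts the corresponding UE until success.

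> **Proposition 2.** For every $p\in(0,1]^N$, there is a persistent cyclic policy whose long-run averages $J$ of $\mathbb E H(t)$ and $U$ of $\mathbb E u(t)$ satisfy
> $$J-(N-1)U<J^*(p)\qquad\text{and}\qquad J<N^2U .$$

The proof is in Appendix C. It spreads each UE's letters evenly, a familiar device in periodic and AoI scheduling [11], [12]. The resulting upper bound on $J-(N-1)U$ turns out to be the same expression as a second-moment lower bound on $J^*$.

*The policy $\pi_R$:* We use three ingredients.

First, *persistent round robin* (PRR) serves the UEs in the cyclic order $1,\ldots,N$, each until success. Whenever PRR is resumed, it continues from the UE at which it stopped.

Second, a *plan* $s$ of length $L$ is a deterministic policy for $L$ slots. There are finitely many plans of each length. Let $Q$ and $V$ be the sums of $H$ and $u$ over these slots, computed as though the system had started afresh. Put
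$$q(s,p)=\mathbb E_pQ/L,\qquad v(s,p)=\mathbb E_pV/L .$$

Third, the policy keeps a counter $Z$, initially $0$, and the *balance*
$$B(t)=\sum_{r\le t}\big(Ru(r)-H(r)\big).$$
It leaves PRR only when the balance can absorb the worst outcome. This idea comes from conservative bandit algorithms [13].

Time is divided into frames. Frame $k=1,2,\ldots$ consists of a *round* followed by a *block* of $L_k=\lceil k^{1/10}\rceil$ slots.

1. In the round, run PRR until $N$ successes occur. Let $\hat p_i$ be $k$ divided by the number of attempts to UE $i$ in the first $k$ rounds. Write $\hat q(s)=q(s,\hat p)$ and $\hat v(s)=v(s,\hat p)$.
2. Among plans of length $L_k$, let $s_k^{(1)}$ minimize $\hat q$. Let $s_k^{(2)}$ minimize $\hat q-(N-1)\hat v$ subject to $\hat q\le N^2\hat v$. Ties are broken by a fixed rule. PRR satisfies the constraint, by Lemma 2 in Appendix D.
3. Let $t$ be the last slot of the round, and let $A=\max_ih_i(t+1)$. If $B(t)<2N^4(A+L_k)^2$, continue PRR throughout the block. We call this a *guard block*.
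4. Otherwise the block is *free*. Define $\gamma(s)=L_k(R\hat v(s)-\hat q(s))$. Play $s_k^{(1)}$ if $Z+\gamma(s_k^{(1)})\ge0$, and play $s_k^{(2)}$ otherwise. Add $\gamma$ of the chosen plan to $Z$.

> **Theorem 2 (Achievability).** In a single cell, for every $N\ge2$ and $R\ge N^2$, the deterministic policy $\pi_R$ is $R$-competitive and $\frac{R}{R-N+1}$-optimal.

The proof is in Appendix D. Theorems 1 and 2 together give the region stated in the abstract. At $R=N^2$, the optimal stationary factor is $4/3$ for two UEs, $9/7$ for three, and $100/91$ for ten.

The competitive guarantee holds at every horizon, with no additive constant. The stationary guarantee concerns the long-run average. Step 2 is an exhaustive search, and we make no claim of computational efficiency.

## III. Effect of Mobility on the Trade-off

*a) Mobility model:* There are now $M$ cells, and each UE occupies one cell in each slot. Each BS attempts at most one UE in its cell. A policy may be centralized, and it sees current and past positions as well as acknowledgements. In the adversarial environment, positions and channels are both arbitrary, as in [4], [6]. In the stationary networks used below, positions are independent across UEs and slots, and independent of the channels. These networks belong to the model of [2].

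PRR can follow its current UE from cell to cell, and its analysis is unchanged. So the ratio $N^2$ is achievable for every $M$. One might therefore expect its stationary price to vanish for large $N$, as it does in one cell. It does not.

> **Theorem 3 (Converse with mobility).** Fix $M\ge3$ and $1\le\kappa<M/2$. There is $\delta=\delta(M,\kappa)>0$ with the following property. For all sufficiently large $N$, there is a stationary network with $M$ cells and $N$ UEs in which every deterministic $\kappa N^2$-competitive policy satisfies $J^\pi\ge(1+\delta)J^*$.

The proof is in Appendix E.

*Discussion:* The network has a crowded hub. Most UEs live there, and their streaks are too short to justify the competitive ratio. The remaining UEs have weaker channels and commute between the hub and the other cells. A near-optimal policy serves commuters almost exclusively outside the hub. A long streak, however, requires following a commuter into the hub. A competitive policy must therefore divert a fixed fraction of the hub's slots to commuters.

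## IV. Conclusion and Future Work

For deterministic single-cell scheduling with acknowledgement feedback, we have found all pairs of stationary and adversarial guarantees that one policy can achieve. The stationary price of the best competitive ratio vanishes as a single cell grows, but it need not vanish in a network of three or more cells.

We do not know whether the threshold $M/2$ in Theorem 3 is sharp. Our converses do not cover random choices hidden from the adversary, or feedback on channels that were not attempted. It would also be useful to attain the single-cell trade-off with an efficient policy and a finite-time stationary guarantee.

## V. Appendix

A *gap* of a UE runs from the slot after one delivery, or from slot $1$, through the slot of its next delivery. A gap of length $G$ contributes $G(G+1)/2$ to the total age. Geometric variables take values in $\{1,2,\ldots\}$. If $\tau$ is geometric with mean $m$, then
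$$\operatorname{Var}\tau=m^2-m,\qquad \mathbb E\,\tau(\tau+1)/2=m^2 .$$

### A. Proof of Proposition 1

Channel $i$ was Bad in the $d_i(t)-1$ slots before $t$. Hence UE $i$ has age at least $d_i(t)$ under every schedule. This proves the first inequality, for any number of cells.

For the second, consider the following offline *queue rule* on $\tilde\sigma$. Keep the UEs in a queue. Serve the head if its channel is Good, and otherwise serve the second UE. Move the served UE to the back. At most one channel of $\tilde\sigma$ is Bad in each slot, so a delivery always occurs.

In each slot, a UE other than the head is either served or advances one place. Its age is therefore at most $N-1$, and a UE reaches the head with age at most $N$. The current head has been Bad in every slot since it reached the head. By the definition of the twin, all those slots were failed attempts to it, so there are at most $u(t)-1$ of them. The total age at time $t$ is thus at most
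$$(N-1)^2+N+u(t)-1\le u(t)+N^2. \qquad\blacksquare$$

### B. Proof of Theorem 1

*1) The bound on $R$.* Let all channels be Good in slots divisible by $\Delta$, and Bad in all other slots. At time $t=j\Delta+k$ with $1\le k\le\Delta$, we have $u(t)\le k$. At most one UE is served in each Good slot. So for $j\ge N$, the sorted ages are at least
$$k,\ k+\Delta,\ \ldots,\ k+(N-1)\Delta .$$
Dividing (2) by $T$ and letting $T\to\infty$ gives
$$\frac{N^2\Delta}{2}\le R\Big(\frac{\Delta+1}{2}+N^2\Big).$$
Letting $\Delta\to\infty$ yields $R\ge N^2$.

*2) The trade-off.* In a single cell, nobody is served during a streak. Hence $h_i(t)\ge u(t)$ for every $i$, and
$$H(t)\ge h_1(t)+(N-1)u(t).$$
Sum over $t$ and bound $\sum_tu(t)$ from below by (2). On every sample path,
$$\Big(1-\frac{N-1}{R}\Big)\frac1T\sum_{t\le T}H(t)\ \ge\ \frac1T\sum_{t\le T}h_1(t)-N^3 .$$
For $k<t$, we have $h_1(t)>k$ whenever channel $1$ was Bad in the last $k$ slots. Thus $\mathbb Eh_1(t)\ge\sum_{k=0}^{t-1}(1-1/m)^k$, which tends to $m$. It follows that
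$$J^\pi(p)\ge \frac{R}{R-N+1}\,(m-N^3).$$
Together with (1), this proves (3) for $m\ge N^3$. For smaller $m$, (3) is trivial. Letting $m\to\infty$ gives the last assertion. $\blacksquare$

### C. Proof of Proposition 2

For $\mu\in(0,1]^N$, define
$$\Lambda(\mu)=\frac12\sum_i m_i\Big(\frac1{\mu_i}+\mu_i\Big).$$
Let $\mu^*$ minimize $\Lambda$ subject to $\sum_i\mu_i=1$. A minimizer with positive coordinates exists, since $\Lambda$ diverges at the boundary of the simplex.

*1) A lower bound on $J^*$.* The following lemma refines the argument of [2], [3] by retaining the variance of the gaps.

> **Lemma 1.** Consider a causal, possibly randomized, policy with finite average AoI in a stationary network with any number of cells. Suppose that, along a sequence of horizons $T\to\infty$, the expected fraction of slots in which UE $i$ is attempted tends to $\mu_i$. Then $\mu_i>0$, and along that sequence
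> $$\liminf\frac1T\sum_{t\le T}\mathbb Eh_i(t)\ge\frac{m_i}{2\mu_i}+\frac{\mu_i(m_i-1)}2+\frac12 .$$

*Proof.* Drop the index $i$ and put $\theta=m^2-m$. Fix $T$, and modify the policy so that it attempts this UE in every slot after $T$. Let $G_1,G_2,\ldots$ be the UE's gap lengths. Let $\nu\le T$ be the number of gaps that begin by slot $T$.

We may draw the outcomes of successive attempts to each UE from independent i.i.d. lists. Condition on the history before gap $j$, and on all future randomness except this UE's list. Let $a_1<a_2<\cdots$ be the positions within the gap at which the UE would be attempted if all its attempts failed. Then $G_j=a_K$, where $K$ is geometric with mean $m$. For an independent copy $K'$, we have $|a_K-a_{K'}|\ge|K-K'|$. So the conditional variance of $G_j$ is at least $\theta$. Consequently, for every constant $g$,
$$\mathbb E\big[(G_j-g)^2-\theta\ \big|\ \text{history before gap } j\big]\ge0 .$$

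The event $\{\nu\ge j\}$ is determined by that history. Take $g=T/\mathbb E\nu$, and sum the identity
$$\frac{G(G+1)}2=\Big(g+\frac12\Big)G-\frac{g^2-\theta}2+\frac{(G-g)^2-\theta}2$$
over the first $\nu$ gaps. Since $\sum_{j\le\nu}G_j\ge T$, we obtain
$$\frac1T\,\mathbb E\sum_{j\le\nu}\frac{G_j(G_j+1)}2\ \ge\ \frac g2+\frac{\theta}{2g}+\frac12 .$$

The slots after $T$ contribute at most $m\,\mathbb Eh(T)+m^2$ to the expected sum. This is $O(\sqrt T)$, because $h(T)^2\le2\sum_{t\le T}h(t)$. Finally, $\nu-1$ counts the deliveries before slot $T$, so $1/g\to\mu/m$. If $\mu=0$, the average AoI would be infinite. Otherwise, taking limits proves the lemma. $\square$

Given a single-cell policy with finite average AoI, choose horizons along which all attempt fractions converge. Their limits sum to at most $1$, and $\Lambda$ is decreasing in each coordinate. Summing Lemma 1 over the UEs gives
$$J^*(p)\ge\Lambda(\mu^*)+\frac{N-1}2 . \tag{4}$$

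*2) A cyclic word with $J-(N-1)U\le\Lambda(\mu)$.* Fix positive integers $n_1,\ldots,n_N$, and put
$$W=\sum_in_im_i,\qquad \mu_i=\frac{n_im_i}{W}.$$
On a circle of length $1$, place $n_i$ equally spaced copies of letter $i$. Rotate the copies of each letter by an independent uniform amount. Almost surely the points are distinct, and reading around the circle gives a word.

Fix such a word. The service time $\tau_a$ of a point $a$ is geometric with the mean $m_a$ of its letter, and these times are independent. One pass through the word has mean length $W$. Each gap lies within two consecutive passes, so the strong law gives the time averages as mean cost per pass divided by $W$. The expectations have the same limits. Indeed, an age above $k$ requires fewer than $\sum_in_i$ successes in $k$ slots, so the ages have uniformly bounded second moments.

While point $a$ is served, the streak takes the values $1,\ldots,\tau_a$. Hence
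$$U=\frac1W\sum_in_im_i^2=\sum_i\mu_im_i .$$
The copies of $i$ divide the circle into $n_i$ half-open arcs, each ending at a copy of $i$. A gap of UE $i$ consists of the services in one such arc, and costs
$$\sum_a\frac{\tau_a(\tau_a+1)}2+\sum_{a<b}\tau_a\tau_b .$$
Therefore
$$J=NU+\frac1W\sum_i\ \sum_{\text{arcs of }i}\ \sum_{a<b\text{ in the arc}}m_am_b . \tag{5}$$

We now average over the rotations. Condition on the rotation of $i$, fix one of its arcs, and let $K_j$ count the copies of $j$ in that arc. Then $K_i=1$. The other $K_j$ are independent, have mean $n_j/n_i$, and equal the floor or the ceiling of that mean. Thus $\operatorname{Var}K_j\le\mathbb EK_j$, which gives $\mathbb EK_j(K_j-1)\le(n_j/n_i)^2$. For $j=i$, the same factorial moment is $0$. It follows that
$$\mathbb E\sum_{a<b}m_am_b\le\frac12\Big(\frac{W^2}{n_i^2}-m_i^2\Big).$$
Substituting in (5), some word satisfies
$$J-(N-1)U\ \le\ U+\frac12\sum_i\Big(\frac{m_i}{\mu_i}-\mu_im_i\Big)=\Lambda(\mu). \tag{6}$$

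*3) The streaks are long enough.* By the Lagrange conditions, $m_i\big((\mu_i^*)^{-2}-1\big)$ is a positive constant independent of $i$. So $\mu_i^*$ increases with $m_i$. Chebyshev's sum inequality gives
$$U^*:=\sum_i\mu_i^*m_i\ge\frac1N\sum_im_i .$$
Comparing $\mu^*$ with the uniform vector,
$$\Lambda(\mu^*)\le\frac{N^2+1}{2N}\sum_im_i\le\frac{N^2+1}2\,U^* .$$
Hence
$$\Lambda(\mu^*)+(N-1)U^*\le\Big(N^2-\frac{(N-1)^2}2\Big)U^*<N^2U^* . \tag{7}$$
The integers $n_i$ can be chosen to bring $\mu$ arbitrarily close to $\mu^*$. For a close enough choice, (4), (6) and (7) give both strict inequalities of the proposition. $\blacksquare$

### D. Proof of Theorem 2

We first sharpen the interval analysis of MA in [2] and allow arbitrary initial ages.

> **Lemma 2.** Suppose PRR is used for $\ell$ consecutive slots, starting from any UE, and all ages in the first slot are at most $A$. On every channel sequence, the sums over these slots satisfy
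> $$\sum H(t)\le N^2\sum u(t)-\ell+N^4(A-1)^2 .$$

*Proof.* Let $\Delta_1,\ldots,\Delta_K$ be the successive service lengths, the last possibly incomplete. Set $\Delta_j=0$ for all other integers $j$. Then
$$\sum u(t)\ge\frac12\Big(\sum_j\Delta_j^2+\ell\Big).$$
For $j\ge1$, put $G_j=\Delta_{j-N+1}+\cdots+\Delta_j$. These are the lengths of all the UEs' gaps, restricted to the $\ell$ slots, and $\sum_jG_j=N\ell$. Let $D=\max_{1\le j\le N}\Delta_j$. The initial ages affect only the first gap of each UE, so
$$\sum H(t)\le\sum_{j\ge1}\frac{G_j(G_j+1)}2+(A-1)N^2D .$$

With $a,b$ ranging over $\{j-N+1,\ldots,j\}$, we have
$$G_j^2=N\sum_a\Delta_a^2-\sum_{a<b}(\Delta_a-\Delta_b)^2 .$$
The subtracted term is at least $\Delta_1^2$ for $j=1$, and at least $(D-\Delta_1)^2$ for $j=N$. These two bounds sum to at least $D^2/2$. Hence $\sum_jG_j^2\le N^2\sum_j\Delta_j^2-D^2/2$. Also $(A-1)N^2D\le N^4(A-1)^2+D^2/4$. Combining these estimates,
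$$\sum H(t)\le N^2\sum u(t)-\frac{N^2-N}2\,\ell+N^4(A-1)^2 .$$
Since $N\ge2$, the lemma follows. $\square$

*1) The adversarial guarantee.* By Proposition 1, it suffices to show that $B(T)\ge0$ for all $T$. If no free block has begun by slot $T$, apply Lemma 2 with $A=1$.

Otherwise, consider the last free block that has begun, with length $L$ and initial maximum age $A$. The balance before it is at least $2N^4(A+L)^2$. The block costs at most $NL(A+L)\le N^4(A+L)^2$. After it, PRR runs without interruption from ages at most $A+L$. By Lemma 2, this lowers the balance by at most $N^4(A+L)^2$. Hence $B(T)\ge0$.

For the rest of the proof, fix $p$ and write $J^*=J^*(p)$. Asymptotic statements hold almost surely. Put $T_n=\sum_{k\le n}L_k$, so that $n=o(T_n)$ and $L_n^2=o(T_n)$.

*2) The estimated values of the plans.* The numbers of attempts to UE $i$ in successive rounds are i.i.d. geometric variables. By the law of the iterated logarithm, $\|\hat p-p\|_\infty=O(k^{-2/5})$ in frame $k$.

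Runs of a length-$L$ plan under $p$ and $\hat p$ can be coupled to differ with probability at most $L\|\hat p-p\|_\infty$. Also $0\le V\le Q\le NL^2$. Hence, uniformly over plans of length $L_k$,
$$|\hat q(s)-q(s,p)|+|\hat v(s)-v(s,p)|=O(L_k^2k^{-2/5})=o(1). \tag{8}$$

The first $L$ slots of any causal policy form a mixture of plans. So $\limsup_L\min_sq(s,p)\le J^*$. By Proposition 2 and (8), the first $L_k$ slots of the persistent cyclic policy satisfy the constraint defining $s_k^{(2)}$ for all large $k$. We conclude that
$$\hat q(s_k^{(1)})\le J^*+o(1),\qquad \hat q(s_k^{(j)})-(N-1)\hat v(s_k^{(j)})\le J^*+o(1)\quad(j=1,2). \tag{9}$$

A guard block also plays a plan, namely PRR. Let $s_k$ be the plan played in block $k$, and let $\hat q_k,\hat v_k$ be its estimated values. Under any policy, $u(t)$ is stochastically dominated by a geometric variable with mean $\max_im_i$. So $\hat v_k=O(1)$, by (8). It follows from (9) for free blocks, and from Lemma 2 for guard blocks, that $\hat q_k=O(1)$.

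*3) Estimated and actual costs.* Let $Q_k,V_k$ be the realized values of $Q,V$ in block $k$. The variables $Q_k-L_kq(s_k,p)$ are martingale differences bounded by $NL_k^2$, and $\sum_kL_k^4/k^2<\infty$. The same holds for $V_k-L_kv(s_k,p)$. The martingale strong law and (8) give
$$\sum_{k\le n}Q_k=\sum_{k\le n}L_k\hat q_k+o(T_n),\qquad \sum_{k\le n}V_k=\sum_{k\le n}L_k\hat v_k+o(T_n).$$
In particular, $\sum_{k\le n}Q_k=O(T_n)$.

The actual ages are not reset when a block begins, so we must bound the difference. Let $X_k$ be the length of round $k$. These lengths are i.i.d. with finite variance. All ages at the start of block $k$ are at most $X_k$. Within the block, a UE's actual age exceeds the age counted in $Q_k$ by at most $X_k$, and only until its first delivery. That initial stretch has length at most $\sqrt{2Q_k}$. The age counted in the last slot of the block is also at most $\sqrt{2Q_k}$.

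Put $Y_k=X_k+X_{k+1}$. All ages during round $k+1$ are then at most $Y_k+\sqrt{2Q_k}$. So the actual cost of block $k$ and round $k+1$ together is at most
$$Q_k+N\big(Y_k\sqrt{2Q_k}+Y_k^2\big).$$
By Cauchy–Schwarz, the extra terms for $k\le n$ sum to $O(\sqrt{nT_n}+n)=o(T_n)$. The actual streaks in block $k$ sum to at least $V_k$. Writing $t_n$ for the last slot of round $n+1$, we obtain
$$\sum_{t\le t_n}H(t)\le\sum_{k\le n}L_k\hat q_k+o(T_n),\qquad \sum_{t\le t_n}u(t)\ge\sum_{k\le n}L_k\hat v_k-o(T_n). \tag{10}$$

*4) Guard blocks are rare.* Let $Z_n$ be the counter after block $n$. It is never negative, since $\gamma(s_k^{(2)})\ge0$. Let $F_n$ be the total length of the guard blocks among the first $n$ blocks. In a guard block, Lemma 2 with $A=1$ gives $R\hat v_k-\hat q_k\ge1$. By (10),
$$B(t_n)\ge Z_n+F_n-o(T_n)\ge F_n-o(T_n).$$
If block $n+1$ is a guard block, then
$$B(t_n)<2N^4(X_{n+1}+L_{n+1})^2=o(T_n).$$
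So $F_{n+1}=o(T_n)$ along such indices. Since $F$ increases only at these indices, $F_n=o(T_n)$.

*5) The stationary guarantee.* Let $n'\le n$ be the last free block in which the test $Z+\gamma(s_k^{(1)})\ge0$ failed, with $n'=0$ if there is none. Before that block the counter was less than $NL_n^2$. Hence $Z_{n'}\le(N+R)L_n^2=o(T_n)$.

With sums taken over the free blocks $k\le n'$, the definition of $Z$ and (9) give
$$\Big(1-\frac{N-1}R\Big)\sum L_k\hat q_k=\sum L_k\big(\hat q_k-(N-1)\hat v_k\big)+\frac{N-1}R\,Z_{n'}\le J^*T_{n'}+o(T_n).$$
The later free blocks play $s_k^{(1)}$, so they contribute at most $J^*(T_n-T_{n'})+o(T_n)$ to $\sum_{k\le n}L_k\hat q_k$. The guard blocks contribute $O(F_n)=o(T_n)$. Since $t_n/T_n\to1$ and $T_{n+1}/T_n\to1$, (10) yields
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}H(t)\le\frac R{R-N+1}\,J^*\qquad\text{almost surely}.$$

Finally, $B(T)\ge0$ bounds these averages by $\frac RT\sum_{t\le T}u(t)$. This is bounded in $L^2$, by the geometric domination of $u(t)$. The averages are therefore uniformly integrable, and the same bound holds for the upper limit of their expectations. $\blacksquare$

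### E. Proof of Theorem 3

*1) The network.* Put $c=M-1$, and choose $\varepsilon\in(0,1/3]$ such that $(1-\varepsilon)^3M/2>\kappa$. One cell is the *hub*. Each of the other $c$ cells is home to $b^2$ *commuters*, where $b=\lfloor\sqrt{\varepsilon N/c}\rfloor$. In each slot, each commuter is independently at home or in the hub, with equal probability. There are $n_2=cb^2$ commuters. The remaining $n_1=N-n_2$ UEs are *residents*, who stay in the hub.

Residents have success probability $1/m$. Commuters have success probability $1/m'$, where
$$m'=(1-\varepsilon)(cn_1/n_2)^2\,m .$$
For large $N$, we have $m\le m'\le(c/\varepsilon)^2m$. Put $S=n_1^2m/2$, so that $n_2^2m'/2=(1-\varepsilon)c^2S$.

We take $N$ large, and then $m$ large in terms of $N$. The $o(1)$ terms below vanish in this order of limits and do not depend on the policy.

*2) An upper bound on $J^*$.* Let the hub run PRR on the residents. Each resident then has average age $(n_1+1)m/2$.

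Every other BS splits its commuters into $b$ groups of size $b$ and handles the groups cyclically. During a group's phase, it attempts an unserved member whenever one is at home. The phase ends when all members have been served. With $r$ members left, the next delivery takes a geometric time with mean
$$m'/(1-2^{-r})\le m'(1+2^{1-r}).$$
The phase lengths are therefore i.i.d., with mean $z\le(b+2)m'$ and variance at most $z^2$.

A commuter has one gap per $b$ phases, and each gap lies within $b+1$ consecutive phases. Its average age is at most
$$\frac{(b+1)^2z^2+(b+1)z^2+(b+1)z}{2bz}\le(1+o(1))\frac{b^2m'}2 .$$
Summing over all UEs,
$$J^*\le\big(1+(1-\varepsilon)c+o(1)\big)S . \tag{11}$$

*3) The cost of serving commuters in the hub.* Let $\pi$ be $\kappa N^2$-competitive. We may assume $J^\pi<\infty$. Choose horizons along which all expected attempt fractions converge, and along which the expected fraction of slots in which the hub attempts a commuter tends to some $\beta$. Let $\underline J\le J^\pi$ be the lower limit of the expected average cost along these horizons.

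The residents' attempt fractions sum to at most $1-\beta$, and the commuters' fractions sum to at most $c+\beta$. Lemma 1 and Cauchy–Schwarz give
$$\underline J\ge\Big(\frac1{1-\beta}+\frac{(1-\varepsilon)c^2}{c+\beta}\Big)S\ge\big(1+(1-\varepsilon)c+\varepsilon\beta\big)S . \tag{12}$$
It remains to bound $\beta$ away from zero.

*4) The offline cost of the twin.* Run $\pi$ in the stationary network and form the twin, keeping the positions unchanged. Apply the queue rule of Appendix A, serving nobody if the first two UEs are both Bad.

The queue at time $t$ is determined by the earlier slots. Given those slots, its first two UEs are both in the hub with probability at least $1/4$. In that event $\pi$ attempts at most one of them, so the queue rule makes a delivery.

Let $\Gamma(t)$ be the largest offline age among UEs other than the head, with $\Gamma(0)=0$. If $\Gamma(t)>k$, the rule made at most $N-2$ deliveries in the last $k$ slots. Thus
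$$\mathbb P(\Gamma(t)>k)\le\mathbb P\big(\mathrm{Bin}(k,1/4)\le N-2\big),$$
and $\mathbb E\Gamma(t)^3\le a_N$ for a constant $a_N$ depending only on $N$.

Suppose the head at time $t$ reached the head at time $\zeta\le t$. Its offline age is at most $\Gamma(\zeta-1)+u(t)$. The event $\zeta=r$ requires the head at time $r$ to suffer failed attempts in all of the slots $r,\ldots,t-1$. Given the history before $r$, this has probability at most $(1-1/m')^{t-r}$. Therefore
$$\mathbb E\,\Gamma(\zeta-1)\le\sqrt{m'}+\sum_{r\le t}\Big(1-\frac1{m'}\Big)^{t-r}\,\mathbb E\Big[\Gamma(r-1)\mathbf 1\{\Gamma(r-1)>\sqrt{m'}\}\Big]\le\sqrt{m'}+a_N ,$$
since each expectation in the sum is at most $a_N/m'$. Adding the other UEs,
$$\mathbb E\,\mathsf{OPT}(\tilde\sigma)\le\sum_{t\le T}\mathbb Eu(t)+T\big(\sqrt{m'}+Na_N\big). \tag{13}$$

*5) Long streaks use the hub.* The largest $d_i(t)$ among residents exceeds $k$ only if the hub made a failed attempt to a resident in each of the last $k$ slots. Its mean is therefore at most $m$.

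For a commuter $j$, let $e_j(t)$ count the hub slots among its current $d_j(t)-1$ consecutive failures. A hub attempt is counted only while the failures continue, which lasts at most $m'$ slots in conditional expectation. Hence $\sum_{t\le T}\mathbb Ee_j(t)$ is at most $m'$ times the expected number of hub attempts to $j$ by time $T$.

Let $\Xi_j(t)$ be the largest $\ell<t$ such that $j$ spent fewer than $\ell/3$ of the last $\ell$ slots in the hub, or $0$ if there is none. Then
$$d_j(t)-1\le3e_j(t)+\Xi_j(t).$$
Hoeffding's inequality gives $\mathbb E\,\Xi_j(t)\le\sum_\ell\ell e^{-\ell/18}=O(1)$. Bounding the maximum over commuters by their sum, we obtain, along the chosen horizons,
$$\limsup\frac1T\sum_{t\le T}\mathbb Eu(t)\le m+3m'\beta+O(N). \tag{14}$$

*6) Conclusion.* The policy has the same cost on the twin as on the original run. Competitiveness, (13) and (14) imply
$$\underline J\le\kappa N^2m\Big(1+\frac{3c^2\beta}{\varepsilon^2}+o(1)\Big).$$
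On the other hand, $n_1/N\to1-\varepsilon$ and $1+(1-\varepsilon)c\ge(1-\varepsilon)M$. So (12) gives
$$\underline J\ge\Big(\frac{(1-\varepsilon)^3M}{2}-o(1)\Big)N^2m .$$
Consequently $\beta\ge\beta_0-o(1)$, where
$$\beta_0=\frac{\varepsilon^2}{3c^2}\Big(\frac{(1-\varepsilon)^3M}{2\kappa}-1\Big)>0 .$$
Dividing (12) by (11) yields $J^\pi/J^*\ge1+\varepsilon\beta_0/M-o(1)$. The theorem follows with $\delta=\varepsilon\beta_0/(2M)$. $\blacksquare$
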